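# Exponential, Sine and Cosine in $O(\log p)$ Fused-Multiply-Adds by Exact Argument Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fused-multiply-add makes argument reduction exact. We show that exact reductions also speed up the evaluation that follows. In binary precision-$p$ arithmetic with rounding to nearest, barring overflow and underflow, a straight-line program of $O(\log p)$ fused-multiply-adds with precomputed constants returns a faithful rounding of $e^x$ for $|x|\le p^{O(1)}$, and of $\sin x$ and $\cos x$ for $2^{-O(p)}\le|x|\le2^{O(p)}$. The same holds for any fixed elementary formula on a compact interval where no subexpression is singular, wherever its magnitude is at least $2^{-O(p)}$. This is the order of the cost of one division by Newton's iteration. The best earlier count we know for the exponential is $O(\log^2p)$, with divisions allowed. When we also allow divisions, a number of operations that depends only on $\varepsilon$ gives $e^x$, $\sin x$ and $\cos x$ on $[-1,1]$ within $2^{-p^{1-\varepsilon}}$. All results are asymptotic in $p$.

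**Keywords.** Argument reduction, `fma`, elementary functions, Landen transformation, operation count.

## I. Introduction

An elementary function is usually evaluated in two phases: the argument is reduced, and an approximation is applied to what remains [1], [2]. With a fused-multiply-add (`fma`), the first phase is very cheap. Given floating-point numbers (FPNs) $C_1\approx C$ and $R\approx1/C$, one computes

$$z=\{xR+\sigma\}_{\rm fma}\ominus\sigma,\qquad r=\{x-zC_1\}_{\rm fma},\qquad \sigma=3\cdot2^{p-2}. \tag{1}$$

Boldo, Daumas and Li [3] proved under mild conditions that $z$ is an integer and that $r$ carries no rounding error. Three instructions suffice whatever the precision $p$. Huge arguments can be handled with `fma` instructions and a table [4].

The cost of the second phase does grow with $p$. Series combined with repeated halving take a power of $p$ operations; see [5] for current practice. Brent [6] computes the logarithm with $O(\log p)$ steps of the arithmetic-geometric mean, each containing a square root, and inverts it by Newton's iteration to get the exponential. In bit complexity the early Newton steps are almost free, because they use short numbers. When operations are counted, a short multiplication costs as much as a long one, and the nested iterations take $O(\log^3p)$ operations. J. M. and P. B. Borwein [7] studied this measure of complexity. Answering one of their questions, Ahrendt [8] obtained the exponential with $O(\log^2p)$ exact additions, subtractions, multiplications and divisions. We know of no smaller count in the literature, for exact or for floating-point operations. The lower bound for exact operations is $\Omega(\log p)$ [7], [8].

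This paper shows that **$O(\log p)$ `fma` instructions suffice** for the exponential, the sine, the cosine and other elementary functions, on the domains given in the abstract (Theorem 8). The programs have no division, branch, indexed table or bitwise instruction. They use $O(\log p)$ constants that depend on $p$.

The gain comes from (1). It computes a quotient and a remainder, which are not rational functions of $x$. While an iteration is still inaccurate, most of each significand is idle, and exact remainders put that room to work.

We start from a chain of $n=\Theta(\log p)$ Landen transformations that leads from an exponential back to its argument. Newton's iteration would run through this chain at every step. We cut the chain into blocks of length $\ell$ and keep an approximation at each cut. All blocks are packed into a few FPNs, corrected together, and separated again by exact reductions. One such round costs $O(n/\ell+\ell)$ instructions and multiplies the number of correct bits by $2^{\ell/2}$. As the idle room shrinks, $\ell$ is halved, and both terms of the cost form geometric series.

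Several ingredients are borrowed. Evaluating a polynomial with a few operations on very long integers is due to Mansour, Schieber and Tiwari and to Bshouty; we follow Lürwer-Brüggemeier and Ziegler [9, Algorithm 3 and Proposition 8]. Used alone, that method needs words polynomially longer than the accuracy it delivers. Packing into floating-point words appears in [10], and packing by Chinese remainders is standard in homomorphic encryption [11]. Treating the pieces of a trajectory simultaneously is the idea of parallel shooting methods [12]. The new part is the inversion of the chain in Section IV, with a total of $O(\log p)$ operations on words of only $O(p)$ bits.

Section II derives the packing theorems from exact reduction. Section III describes the chain. Section IV contains the main construction, and Section V brings it to full accuracy. Section VI concludes, and the appendix treats division.

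**Notation.** FPNs are binary with $p$ bits, and the exponent range is unbounded. We write $\circ(a)$ for rounding to nearest and $\ominus$ for the rounded subtraction. An *`fma` program* is a fixed sequence of instructions $\{\pm a\pm bc\}_{\rm fma}=\circ(\pm a\pm bc)$ whose operands are the input, constant FPNs or earlier results. A *faithful rounding* of $y$ is $y$ rounded either upward or downward. We write $\lg$ for $\log_2$, and $\|P\|$ for the sum of the moduli of the coefficients of a polynomial $P$. The internal accuracy $q$ is a power of two, later taken of order $p$. Both $p$ and $q$ are assumed sufficiently large.

## II. Exact Reduction Theorems

The first theorem collects standard consequences of (1).

> **Theorem 1 (Long integers).** Assume
> - $K$ is fixed,
> - all integer operands, constants and results have at most $Kp$ bits.
>
> Then each integer can be stored in $O(1)$ FPNs so that each of the following takes $O(1)$ `fma` instructions:
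>
> (a) a sum, a difference, a product, or the floor of a quotient by a constant power of two;
>
> (b) for a constant $\mu>0$, finding the integers $z$ and $r$ from $X=z\mu+r$, provided that $|r|\le\mu/4$;
>
> (c) converting a FPN to a nearest integer;
>
> (d) converting an integer $Y$ to a FPN $\circ(Y')$, where $|Y'-Y|=O(2^{-2p})|Y|$.

*Proof.* Use (1) with $C_1=1/R=2^e$ and $|x2^{-e}|\le2^{p-3}$. The FPNs in $[2^{p-1},2^p]$ are the integers of that interval, so $z$ is an integer nearest to $x2^{-e}$. The number $x-z2^e$ is a multiple of the unit in the last place of $x$ and has magnitude at most $|x|$, so $r$ is exact.

Let $B=2^{\lfloor p/4\rfloor}$. If $x$ is an integer with $|x|\le2^{p-3}$ and $2\le2^e\le B$, then (1) applied to the FPN $x-(2^e-1)/2$ gives $\lfloor x/2^e\rfloor$.

Store $X$ as the radix-$B$ digits of $X\bmod B^L$, with $L$ a large constant. Schoolbook arithmetic forms column sums of size $O(B^2)$, which are exact, and carries are floors. To shift a signed integer, first add a constant multiple of the divisor that makes it nonnegative. This proves (a).

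For (b), let $E=Kp+3$. The number $X\lfloor2^E/\mu\rfloor2^{-E}$ is within $1/8$ of $X/\mu$, so its nearest integer is $z$. Then $r=X-z\mu$.

For (c), apply (1) with $2^e=B^{L-1},\dots,B,1$, replacing $x$ by $r$ each time. Then propagate carries through the quotients.

For (d), subtract $B$ from the top digit if it is at least $B/2$, which a floor decides. Apply Horner's rule from the top. The exact partial values are $\lfloor Y/B^j\rfloor$. No error occurs until their magnitude exceeds $2^p$. Each later step at most doubles the relative error and adds one rounding. We obtain an integer FPN $y_h=Y(1+O(2^{-p}))$. Convert $y_h$ back, approximate $Y-y_h$ by $y_l$ in the same way, and return $\circ(y_h+y_l)$. ∎

We call (a) and (b) *long operations*. A fixed-point addition or multiplication, real or complex, takes $O(1)$ of them. Operation (b) is an exact argument reduction modulo $\mu$, and it does most of the work in the next theorem.

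> **Theorem 2 (Simultaneous evaluation).** Assume
> - $\nu$ is fixed, $d\ge2$ and $m\le d\le w$,
> - $P_1,\dots,P_m$ are given integer polynomials in $\nu$ variables, of degree less than $d$,
> - their coefficients and the coordinates of the inputs $t_1,\dots,t_m\in\mathbb Z^\nu$ have magnitude at most $2^w$.
>
> Then all the values $P_k(t_k)$ are computed with $O(m+\lg d)$ long operations on integers of $O(d^{\nu+3}w)$ bits.

*Proof.* We may take $d$ to be a power of two. Choose $h=O(dw)$ such that $|P_k(t_k)|\le2^{h-2}$ for all inputs, and take Gödel's moduli $\mu_k=1+k\,m!\,2^h$. They are pairwise coprime, since a prime dividing two of them would divide $m!\,2^h$. Let $e_k\in[0,\mu_1\cdots\mu_m)$ be congruent to $1$ modulo $\mu_k$ and to $0$ modulo the others. Put

$$T=\sum_ke_kt_k,\qquad P=\sum_ke_kP_k .$$

The vector $T$ costs $O(m)$ operations, and $P$ is precomputed. Their entries have $O(d^2w)$ bits. Since $P(T)\equiv P_k(t_k)\pmod{\mu_k}$, the results follow from $P(T)$ by $m$ exact reductions.

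It remains to compute $P(T)$. Let $\tau\ge2$ bound the coordinates of $T$ for all inputs. Take a power of two $Z\ge8(1+\|P\|)\tau^{\nu d}$ with $O(d^3w)$ bits, and let $Z_l=Z^{d^{l-1}}$. Repeated squaring gives, in $O(\lg d)$ operations,

$$G_l=\prod_{0\le j<\lg d}\bigl(Z_l^{2^j}+T_l^{2^j}\bigr)=\sum_{0\le e<d}T_l^e\,Z_l^{d-1-e},\qquad1\le l\le\nu. \tag{2}$$

For $\alpha\in\{0,\dots,d-1\}^\nu$, the numbers $\langle\alpha\rangle=\sum_l\alpha_ld^{l-1}$ are distinct. With $\Delta=d^\nu-1$ we have $G_1\cdots G_\nu=\sum_\alpha T^\alpha Z^{\Delta-\langle\alpha\rangle}$.

Multiply this by the constant $P(Z_1,\dots,Z_\nu)$. The product is $\sum_jy_jZ^j$, with $|y_j|\le Z/8$ and $y_\Delta=P(T)$. The terms with $j<\Delta$ total at most $Z^\Delta/4$ in magnitude. So we reduce modulo $Z^\Delta$ and keep the quotient, then reduce modulo $Z$ and keep the remainder. ∎

The two costs $m$ and $\lg d$ are added, where separate evaluations would multiply them.

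We also need rational functions, and we cannot afford a Newton iteration for each reciprocal. Divisions are therefore postponed. A *$w$-bit fraction* is a pair $(N,D)$ of elements of $2^{-w}\mathbb Z[i]$ with $|D-1|\le1/q$. Its value is $N/D$. Goldschmidt's step [13]

$$(N,D)\longmapsto\bigl(N(2-D),\,D(2-D)\bigr) \tag{3}$$

preserves the value and squares $1-D$.

> **Theorem 3 (Simultaneous evaluation of fractions).** Assume
> - $\nu$ is fixed, $2\le d\le q^{1/3}$ and $m\le d\le H$,
> - $U_k,V_k$ $(1\le k\le m)$ are given complex polynomials in $\nu$ variables, of degree at most $d$, with coefficients bounded by $2^H$,
> - $\xi_k\in\mathbb C^\nu$ has coordinates bounded by $10$, and $|V_k(\xi_k)-1|\le d/q$,
> - the inputs are $w$-bit fractions within $\eta$ of these coordinates,
> - $2^{-w}\le\eta\le2^{-\theta H}/q$, where $\theta$ is a large enough constant depending on $\nu$.
>
> Then $w$-bit fractions within $2^{O(H)}\eta$ of all the $U_k(\xi_k)/V_k(\xi_k)$ are computed with $O(m+\lg d)$ long operations on integers of $d^{O(1)}w$ bits.

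*Proof.* We drop the index $k$. Round the coefficients to $w$ fractional bits to get $\tilde U,\tilde V$. Let $\tilde\xi=(N_l/D_l)_l$ be the value of the input. Then $\tilde U(\tilde\xi)$ and $\tilde V(\tilde\xi)$ are within $2^{O(H)}\eta$ of $U(\xi)$ and $V(\xi)$. This error is at most $1/q$ if $\theta$ is large. Put

$$N=(D_1\cdots D_\nu)^d\,\tilde U(\tilde\xi),\qquad D=(D_1\cdots D_\nu)^d\,\tilde V(\tilde\xi).$$

The real and imaginary parts of $N$ and $D$ are homogeneous polynomials of degree $\nu d$ in those of the $N_l$ and $D_l$. After scaling by powers of two, their coefficients and arguments are integers of $O(w)$ bits. Theorem 2 computes them exactly, for all $k$ together.

We have $|D-1|=O(d/q)$. One step (3) reduces this to $O(d^2/q^2)\le1/(2q)$. Rounding to $w$ fractional bits then gives a fraction, and changes the value by at most $2^{O(H)}2^{-w}$. ∎

A *scalar step* is an application of Theorem 3 with $m=1$ and bounded degree. It takes $O(1)$ long operations on $O(w)$ bits. If its coefficients are bounded, it multiplies the error bound by a constant.

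## III. About the Chain of Transformations

This section uses the classical Landen–Gauss transformation of elliptic integrals of the first and second kinds [14]. We prove what we need in a convenient scaling.

Let $n$ be the power of two with $2\lg q<n\le4\lg q$. Define

$$a_0=2^{-n}/q,\quad b_0=2^{-2q}a_0,\quad g_j=a_jb_j,\quad a_{j+1}=a_j+b_j,\quad b_{j+1}=2\sqrt{g_j}.$$

Then $0<b_j\le a_j\le1/q$ for $0\le j\le n$. Put $Q_j(s)=(1-a_j^2s^2)(1-b_j^2s^2)$, and let $s_j(u)$ solve

$$s''=\tfrac12Q_j'(s),\qquad s(0)=0,\quad s'(0)=1. \tag{4}$$

Write $c_j=s_j'$ and $W_j=(s_j,c_j)$.

The map $s\mapsto u+\frac12\int_0^u(u-t)Q_j'(s(t))\,dt$ is a contraction on the analytic functions bounded by $5$ on the disk $|u|\le4$. So $s_j$ is analytic on that disk, where

$$s_j(u)=u+O(q^{-2}),\qquad c_j(u)=1+O(q^{-2}),\qquad c_j^2=Q_j(s_j). \tag{5}$$

Finally put $\lambda_j=2^{n-j}g_j/g_n$ and $\kappa=1-\sum_{j<n}\lambda_j$. Since $g_{j+1}\ge4g_j$, we have $0<\lambda_j\le2^{j-n}$, and hence $\kappa\ge2^{-n}$.

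> **Theorem 4 (The chain).** Assume $u\in\mathbb C$ and $|u|\le2$. Then, at $u$,
>
> $$s_{j+1}=\frac{s_j}{1+g_js_j^2},\qquad c_{j+1}=\frac{c_j\,(1-g_js_j^2)}{(1+g_js_j^2)^2}\qquad(0\le j<n), \tag{6}$$
>
> $$s_0=\frac{\sin a_0u}{a_0}+O(2^{-2q}),\qquad c_0=\cos a_0u+O(2^{-2q}), \tag{7}$$
>
> $$\Bigl|\,u-\frac1\kappa\Bigl(s_n-\sum_{j<n}\lambda_js_{j+1}c_j\Bigr)\Bigr|\le2^{-q}. \tag{8}$$

*Proof.* Drop the index $j$ and put $t=s/(1+gs^2)$. We have

$$1-(a+b)^2t^2=\frac{Q(s)}{(1+gs^2)^2},\qquad1-4gt^2=\frac{(1-gs^2)^2}{(1+gs^2)^2}.$$

Their product is $t'^2$, so $t'^2=Q_{j+1}(t)$. Differentiating shows that $t$ solves (4) at level $j+1$. This proves (6).

The difference $e=s_0-\sin(a_0u)/a_0$ satisfies $e''=-a_0^2e+O(b_0^2)$ and $e(0)=e'(0)=0$. This gives (7).

For (8), put $A=a^2+b^2$ and $y=s^2$. Expansion shows that

$$(1-Ay+g^2y^2)(1-gy)+(2g^2y^2-Ay)(1+gy)=(1+gy)^3-2(A+2g)y .$$

Divided by $(1+gy)^2$, this reads

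$$(s_{j+1}c_j)'=1+g_js_j^2-2a_{j+1}^2s_{j+1}^2 .$$

From $g_{j+1}^2=4a_{j+1}^2g_j$ we get $2a_{j+1}^2\lambda_j=\lambda_{j+1}g_{j+1}$. The weighted sum therefore telescopes:

$$\Bigl(s_n-\sum_{j<n}\lambda_js_{j+1}c_j\Bigr)'=\kappa+(c_n-1+g_ns_n^2)-\lambda_0g_0s_0^2. \tag{9}$$

The last term is $O(2^{-2q})$. To bound the middle one, let $k_j=b_j/a_j$. Then $k_{j+1}=2\sqrt{k_j}/(1+k_j)$, so $k_{j+1}\ge\sqrt{k_j}$ and $1-k_{j+1}\le(1-k_j)^2$. Hence $k_j\ge1/2$ for $j=1+\lg q$, and $1-k_n\le2^{-q}$. Since

$$c_n^2=(1-g_ns_n^2)^2-(a_n-b_n)^2s_n^2$$

and $c_n$ is near $1$, the middle term is also $O(2^{-2q})$. Integrate (9) from $0$ to $u$ and divide by $\kappa\ge2^{-n}$. ∎

Thus $O(n)$ rational operations lead from $e^{ia_0u}$ to $u$. Our task is to go the other way at the same cost.

## IV. Main Results

Fix a complex input $u$ with $|u|\le1$ and $q$ fractional bits. Let $\ell\ge2$ be a power of two dividing $n$, and put $d=2^\ell$ and $J=\{0,\ell,2\ell,\dots,n\}$. Suppose that $n\le d\le q^{1/4}$ and $\beta\ge d^2$, and that for each $j\in J$ we know $(\tilde s_j,\tilde c_j)$ within $2^{-\beta}$ of $W_j(u)$ in each coordinate.

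We regard each $\tilde s_j$ as an exact value of $s_j$ at a slightly wrong argument. By (5), the map $v\mapsto v-s_j(v)+\tilde s_j$ is a contraction of the disk $|v-u|\le2^{1-\beta}$. So there is a $v_j$ with

$$s_j(v_j)=\tilde s_j,\qquad|v_j-u|\le2^{1-\beta}.$$

The plan is to measure the differences between the $v_j$, move every cut to $v_0$, find $v_0$ from (8), and move every cut to $u$. This needs four kinds of rational functions. We check that each has degree $O(d)$, coefficients bounded by $2^{O(d)}$, and a denominator equal to $1+O(d/q^2)$ where it is used. Below, $v$ and $v^*$ are any points within $2^{1-\beta}$ of $u$, and $\simeq$ means equality up to $2^{-d\beta+O(d)}$.

*a) Recovering $c_j$.* Define

$$S_j(s,c)=c\sum_{k<d}\binom{1/2}{k}\Bigl(\frac{Q_j(s)}{c^2}-1\Bigr)^k .$$

We have $c_j(v)/\tilde c_j=1+O(2^{-\beta})$, and the square of this ratio is $Q_j(s_j(v))/\tilde c_j^{\,2}$. The binomial series gives $S_j(s_j(v),\tilde c_j)\simeq c_j(v)$.

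*b) Measuring a difference of arguments.* Define

$$I_j(s,s^*,c)=\frac1c\sum_{k<d}\binom{-1/2}{k}\int_s^{s^*}\Bigl(\frac{Q_j(t)}{c^2}-1\Bigr)^kdt .$$

The integrand is a polynomial in $t$, so we may integrate along $t=s_j(v')$ with $v'$ on the segment $[v,v^*]$. For $c=\tilde c_j$, the whole integrand is $\simeq1/c_j(v')$, while $dt=c_j(v')\,dv'$. Hence $I_j(s_j(v),s_j(v^*),\tilde c_j)\simeq v^*-v$.

Both $S_j$ and $I_j$ can be written over the denominator $c^{2d}$. The required bounds follow from $\|Q_j(s)-c^2\|\le3$ and $\tilde c_j=1+O(q^{-2})$.

*c) Moving the argument.* Let $\partial_j=c\,\frac{\partial}{\partial s}+\frac12Q_j'(s)\frac{\partial}{\partial c}$, and define the pair of polynomials

$$F_j(s,c,\rho)=\sum_{k<d}\frac{\rho^k}{k!}\,\bigl(\partial_j^ks,\ \partial_j^kc\bigr).$$

By (4), $F_j(W_j(v),\rho)$ is a Taylor polynomial of $W_j(v+\rho)$. Cauchy's estimate gives $F_j(W_j(v),v^*-v)\simeq W_j(v^*)$.

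The operator $\partial_j$ raises the degree by at most $2$, and $\|\partial_jP\|\le(\deg P)\|P\|$. So $\partial_j^ks$ and $\partial_j^kc$ have degree at most $2k+1$ and norm at most $2^kk!$, as required.

*d) Crossing a block.* For $j<n$, start from $(N_0,D_0,E_0)=(s,1,c)$ and put, for $k<\ell$,

$$N_{k+1}=N_kD_k,\qquad D_{k+1}=D_k^2+g_{j+k}N_k^2,\qquad E_{k+1}=E_k\,(D_k^2-g_{j+k}N_k^2).$$

By induction these polynomials have degree $O(2^k)$ and norm $2^{O(2^k)}$. By (6), at $(s,c)=W_j(v)$ we have $s_{j+k}(v)=N_k/D_k$ and $c_{j+k}(v)=E_k/D_k^2$. The first of these depends on $s$ only. Also,

$$\Psi_j(v):=\sum_{k<\ell}\lambda_{j+k}\,s_{j+k+1}(v)\,c_{j+k}(v)=\sum_{k<\ell}\lambda_{j+k}\frac{N_kE_k}{D_kD_{k+1}} .$$

All these functions can be written over $(D_1\cdots D_\ell)^2$. Because $D_{k+1}=D_k^2\,(1+g_{j+k}s_{j+k}(v)^2)$, this denominator is a product of $O(d)$ factors $1+O(q^{-2})$.

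We can now describe one round. Each line computes fractions that approximate the quantity in the middle column. It does so for all $j\in J$, with $j<n$ in lines 2, 3, 6 and 9.

**Algorithm IV.1 (One round).**

| Line | Quantity | Computed from |
|---|---|---|
| 1 | $c_j(v_j)$ | $S_j(\tilde s_j,\tilde c_j)$ |
| 2 | $s_{j+\ell}(v_j)$ | $\tilde s_j$, by d) |
| 3 | $v_{j+\ell}-v_j$ | $I_{j+\ell}\bigl(s_{j+\ell}(v_j),\tilde s_{j+\ell},\tilde c_{j+\ell}\bigr)$ |
| 4 | $v_0-v_j$ | running sums of line 3 |
| 5 | $W_j(v_0)$ | $F_j\bigl(\tilde s_j,c_j(v_j),v_0-v_j\bigr)$ |
| 6 | $\Psi_j(v_0)$ | $W_j(v_0)$, by d) |
| 7 | $u-v_0$ | $u-\kappa^{-1}\bigl(s_n(v_0)-\sum_j\Psi_j(v_0)\bigr)$ |
| 8 | $W_j(u)$ | $F_j\bigl(W_j(v_0),u-v_0\bigr)$ |
| 9 | $W_{j+\ell/2}(u)$ | $W_j(u)$, by d) |

> **Theorem 5 (One round).** There is an absolute integer constant $\gamma$ for which the following holds. Assume
> - $\ell$ is a power of two dividing $n$, and $d=2^\ell\ge n$,
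> - $\beta$ is an integer with $\beta\ge d^2$ and $d^\gamma\beta\le q$,
> - $d\beta$-bit fractions within $2^{-\beta}$ of $W_j(u)$ are given for all $j\in J$.
>
> Then Algorithm IV.1 gives $W_j(u)$ within $2^{-\beta\sqrt d}$ for every multiple $j\le n$ of $\ell/2$. It takes $O(n/\ell+\ell)$ long operations on integers of at most $q$ bits.

*Proof.* Take $\gamma\ge4$, so that $d\le q^{1/6}$, and work with $w=d\beta\le q$ bits.

Each line other than 4 and 7 consists of one or two applications of Theorem 3, with $m\le n/\ell+1\le d$, degree $O(d)$ and $H=O(d)$. It costs $O(n/\ell+\ell)$ operations. It multiplies the error bound by $2^{O(d)}$ and adds a truncation error of at most $2^{-d\beta+O(d)}$.

Lines 4 and 7 consist of $O(n/\ell)$ scalar steps. Their coefficients are bounded, except for one multiplication by $\kappa^{-1}\le2^n$. Together they multiply the error bound by $2^{O(n)}\le2^{O(d)}$. Using (8) at $v_0$ and truncating $u$ add errors $O(2^{-w})$.

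All the exact quantities are bounded by $10$, by (5) and $\sum_{j<n}\lambda_j<1$. By induction along the algorithm, every error is at most $2^{-d\beta+O(d)}$. Since $\beta\ge d^2$ and $d\ge n>\lg q$, this meets the last hypothesis of Theorem 3 at each step, and it is below $2^{-\beta\sqrt d}$ at the end.

The integers have $d^{O(1)}w$ bits. This is at most $d^\gamma\beta$ if $\gamma$ is large enough. ∎

We now schedule the rounds. Start with the largest power of two $\ell$ for which $d^{\gamma+2}\le q$. Then $q<d^{2\gamma+4}$, so $d\ge n$ for large $q$. Also $\ell<n$, so $\ell$ divides $n$.

By Cauchy's estimate on $|u|\le4$, the first $d^2$ Taylor terms of $W_j$ at $0$ give $W_j(u)$ within $O(4^{-d^2})$. Evaluate them for all $j\in J$ by Theorem 3, with degree $d^2$, $H=d^2$ and $w=d^3$. This takes $O(n/\ell+\ell)$ operations on $d^{O(1)}$ bits, and we suppose $\gamma$ chosen so large that this size is at most $d^\gamma$. We now have accuracy $\beta=d^2$.

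**Algorithm IV.2 (Schedule).**

1. While $d^\gamma\beta\le q$, perform a round and replace $\beta$ by $\beta\sqrt d$.
2. If $\sqrt d\ge n$, halve $\ell$, so that $d$ becomes $\sqrt d$, and return to step 1. Otherwise stop.

These tests do not involve $u$, so the schedule unrolls into a straight-line program. The working precision $d\beta$ never decreases from one round to the next.

The first value of $\ell$ gets at least one round. It gets $O(1)$ rounds because $q<d^{2\gamma+4}$. When step 1 ends after at least one round, we have

$$q\,d^{-\gamma}<\beta\le q\,d^{-\gamma+1/2}.$$

By the upper bound, the next value $d'=\sqrt d$ also gets at least one round, and line 9 has supplied its new cuts. By the lower bound, $\beta>q\,d'^{-2\gamma}$, so it gets at most $2\gamma$ rounds.

The values of $\ell$ are distinct powers of two below $n$. The total cost is therefore

$$\sum_\ell O(n/\ell+\ell)=O(n).$$

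At the end $d<n^2$, so $\beta>q/n^{2\gamma}$. We have proved the following.

> **Theorem 6 (Inversion of the chain).** Assume
> - $u$ is complex, with $q$ fractional bits,
> - $|u|\le1$.
>
> Then $O(\lg q)$ long operations on integers of $O(q)$ bits give $q$-bit fractions within $2^{-q/n^{2\gamma}}$ of $W_0(u)$.

The number of correct bits now falls short of $q$ only by a fixed power of $\lg q$.

## V. Getting Fully Accurate Results

A bounded number of ordinary passes through the chain closes the gap. Each pass uses the following procedure.

**Algorithm V.1 (Logarithm near 1).** Let $y=e^{ia_0v}$ with $|v|\le2$. Compute

$$s_0(v)\approx\frac{y^2-1}{2ia_0\,y},\qquad c_0(v)\approx\frac{y^2+1}{2y},$$

apply (6) for $j=0,\dots,n-1$, and obtain $v$ from (8).

This is a sequence of $O(n)$ scalar steps with $w=q$. Their denominators are $1$, $y$ or powers of $1+g_js_j^2$, all within $1/q$ of $1$. Two steps have $H=O(n)$, and the others have $H=O(1)$. So if $y$ is known within $\eta\in[2^{-q},2^{-q/4}]$, then $v$ is obtained within $2^{O(n)}\eta$.

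> **Theorem 7 (Complex exponential).** Assume
> - $u$ is complex, with $q$ fractional bits,
> - $|u|\le1$.
>
> Then $O(\lg q)$ long operations on integers of $O(q)$ bits give a fixed-point number within $2^{-q/2}$ of $e^{iu}$.

*Proof.* By Theorem 6 and (7), forming $c_0+ia_0s_0$ gives a fraction whose value $y$ is within $2^{-\beta}$ of $e^{ia_0u}$, with $\beta=q/(2n^{2\gamma})$. Then $y=e^{ia_0v}$ for some $v$ with $a_0|u-v|=O(2^{-\beta})$, and in particular $|v|\le2$. Compute $v$ by Algorithm V.1 and apply Brent's high-order correction [15]:

$$y\longleftarrow y\sum_{k<n}\frac{\bigl(ia_0(u-v)\bigr)^k}{k!}.$$

With Horner's rule this takes $O(n)$ scalar steps. The new error is at most $2^{-n\beta+O(n)}+2^{-q+O(n)}$. After $2\gamma+1$ corrections it is $2^{-q+O(n)}$.

Now apply (3) $\lg q$ times, rounding to $q$ fractional bits each time. The denominator becomes $1+O(2^{-q})$ and can be dropped. Finally, square $\lg(1/a_0)=n+\lg q$ times. The exact intermediate values have modulus at most $e$, so the final error is $2^{-q+O(n)}\le2^{-q/2}$. ∎

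We can now state the result for FPNs.

> **Theorem 8 (Elementary functions).** Assume that $K\ge1$ and $f$ are fixed, and that the FPN $x$ ranges over one of the following domains:
> - $f=\exp$ and $|x|\le p^K$;
> - $f=\sin$ or $f=\cos$, and $2^{-Kp}\le|x|\le2^{Kp}$;
> - $x$ lies in a fixed compact interval $I$ and $|f(x)|\ge2^{-Kp}$. Here $f$ is real on $I$ and is given by a formula built from $x$, complex constants, $+,-,\times,\div$, $\exp$ and continuous branches of $\log$, in which no divisor and no argument of a logarithm vanishes on $I$.
>
> Then, for every large $p$, there is an `fma` program of $O(\log p)$ instructions that returns a faithful rounding of $f(x)$ on the whole domain.

*Proof.* Take $K'p\le q<2K'p$ for a large constant $K'$. By Theorem 1, each long operation costs $O(1)$ instructions, and so does converting $x$ to $q$ fractional bits. Theorem 7 extends to any bounded argument by a fixed number of halvings and squarings.

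*Formulas.* Every subexpression is analytic near $I$. We show by induction that each is computed within $2^{-q/2+O(n)}$ in $O(n)$ long operations. This is clear for sums, differences, products and exponentials.

Consider $\log h$. Polynomial approximations to a function analytic near $I$ converge geometrically [16, Chapter 8], so some polynomial of degree $O(n)$ is within $a_0/2$ of $\log h$ on $I$. Being bounded on $I$, it has coefficients bounded by $2^{O(n)}$. Horner's rule thus gives a number $t$ with $|t-\log h|\le a_0$. Then $he^{-t}=e^{ia_0v}$, where $|v|\le1$ and $\log h=t+ia_0v$. Algorithm V.1 finds $v$, and steps (3) convert it to fixed point.

Reciprocals follow from $1/h=\exp(-\log h)$, since a nonvanishing continuous function on $I$ has a continuous logarithm.

*Sine and cosine.* In fixed point, find an integer $z$ within $1$ of $x/(2\pi)$ and compute $r=x-2\pi z$, with error $O(2^{Kp-q})$. Then compute $e^{ir}$. Mahler [17] proved that $|\pi-a/b|>b^{-42}$ for all integers $a$ and $b\ge2$. The numerator and denominator of $x$ are at most $2^{O(p)}$, so $x$ is at distance at least $2^{-O(p)}$ from every multiple of $\pi/2$. Hence $|f(x)|\ge2^{-O(p)}$, with a constant that depends only on $K$.

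*Exponential.* Write $x=z\ln2+r$ in the same way and compute $e^r$. We have $|z|<2^k$ with $k=O(\log p)$. Extract the bits $\zeta_0,\dots,\zeta_k$ of $z+2^k$. Then

$$2^z=2^{-2^k}\prod_{j\le k}\bigl(\zeta_j2^{2^j}+(1-\zeta_j)\bigr)$$

is computed exactly in $O(k)$ instructions. We multiply by it after the final conversion, which is also exact.

In each case, for $K'$ large, the fixed-point result has relative error at most $2^{-2p}$. By Theorem 1(d), the output is $\circ(y)$ for some $y=f(x)(1+O(2^{-2p}))$. Consecutive FPNs have relative spacing at least $2^{-p}$, so this is a faithful rounding of $f(x)$. ∎

## VI. Conclusions

On the domains of Theorem 8, the elementary functions can be faithfully rounded with $O(\log p)$ `fma` instructions. Exact argument reduction is used throughout: it carries digits, extracts the value of a packed polynomial, and separates the blocks of the chain. Theorem 7 is not specific to floating point. It applies equally to an integer machine with addition, subtraction, multiplication and shifts.

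The implied constants are large, and these programs are not meant to compete with library code in double or quadruple precision. They do not improve Brent's bit complexity. Unlike the theorems of [3], ours have not been checked by a proof assistant.

Our count has the order of the lower bound for exact rational operations. That bound does not cover programs that exploit rounding, and we do not prove that every `fma` program for the exponential needs $\Omega(\log p)$ instructions. We also leave open whether $O(\log p)$ exact rational operations suffice for the exponential.

## Appendix

A division instruction removes the term $\lg d$ from Theorem 2. The early rounds then have bounded cost.

> **Theorem 9 (Programs of bounded length).** Assume
> - $0<\varepsilon<1$ is fixed and $p$ is large enough,
> - programs may also use correctly rounded division,
> - $x$ is a FPN with $|x|\le1$.
>
> Then $e^x$, $\sin x$ and $\cos x$ are computed with absolute error at most $2^{-p^{1-\varepsilon}}$ by a program whose length is bounded in terms of $\varepsilon$ alone.

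*Proof.* The quotient of two long integers can now be found within $1/8$ in $O(1)$ instructions. Convert the divisor to a FPN and take its reciprocal, which has relative error $O(2^{-p})$. Convert back to fixed point, apply $O(1)$ Newton steps, and multiply by the dividend.

In (2) we have $G_l=(Z_l^d-T_l^d)/(Z_l-T_l)$, which is within $1/7$ of $Z_l^d/(Z_l-T_l)$. As in [9], one rounded quotient therefore gives $G_l$. Theorems 2 and 3 now cost $O(m)$ instructions, and a round costs $O(n/\ell)$.

Take $p\le q<2p$ and $u=-ix$ or $u=x$, rounded to $q$ fractional bits. From here on, constants may depend on $\varepsilon$. Let $\ell$ be the largest power of two with $d^{\gamma+2}\le q^{\varepsilon/2}$, so that $n/\ell=O(1)$. Initialize as in Section IV and run only step 1 of Algorithm IV.2. It ends after $O(1)$ rounds with $\beta>q^{1-\varepsilon/2}$, and gives $e^{ia_0u}$ within $O(2^{-\beta})$.

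Keep the working precision of the last round. Raise the result to the power $1/a_0=2^{n+\lg q}$ by $O(1)$ applications of Theorem 3 to monomials $X^{2^k}$ with $k\le\ell$. The error becomes $2^{-\beta+O(d)}\le2^{-\beta/2}$. Compute $N/D=N\bar D/|D|^2$ by long quotients and convert to FPNs. The total error is $2^{-\beta/2}+O(2^{-p})\le2^{-p^{1-\varepsilon}}$. ∎

Exact rational operations need $\Omega(\log p)$ steps to reach this accuracy for the exponential. With division available, rounded arithmetic is therefore faster than exact arithmetic by an unbounded factor.
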